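# Almost No Sublinear Model on Simple Graphs Has a Class-Dual of Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** On simple graphs with $n$ vertices, almost all sublinear models have no class-dual, however large its weight graph may be. On connected graphs a class-dual always exists, but for most models the smallest one has $2^{\Theta(n^2)}$ vertices.

## 1 Introduction

Let $\mathcal U_n$ be the set of simple graphs with $n$ vertices, and let $\mathcal C_n$ be the set of connected ones. Consider the sublinear function $f(X)=W\cdot X-t$, where $W$ has $n$ vertices and independent edge weights, uniform on $[-1,1]$. Put
$$T=\max_{X\in\mathcal U_n}W\cdot X,\qquad \Delta=\min(t,\,T-t).$$
A class-dual of $f$ is a sublinear function that gives every graph the opposite label. Its order is the number of vertices of its weight graph. There are absolute constants $c,C>0$ such that the following hold for all large $n$.

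**Theorem 1.** *With probability $1-O(n^{-2})$, for all thresholds $t$ simultaneously:*

1. *if $\Delta\ge Cn\log n$, then $f$ has no class-dual on $\mathcal U_n$, of any order;*
2. *if $t\ge T-n/5$, then $f$ has a class-dual on $\mathcal U_n$.*

Part 1 covers all but a fraction $O(\log n/n)$ of the thresholds that give two non-empty classes. By part 2, its condition on $\Delta$ is best possible up to the logarithm.

**Theorem 2.** *Every sublinear function has a class-dual on $\mathcal C_n$ of order at most $n2^{\binom n2}$. With probability $1-O(n^{-2})$, for all $t$ with $\Delta\ge Cn\log n$, every class-dual of $f$ on $\mathcal C_n$ has order at least $2^{c(\Delta/n)^2}$.*

The upper bound comes from a table of all graphs in the negative class. For fixed $\varepsilon>0$ and $\Delta\ge\varepsilon n^2$, the table is therefore optimal up to the constant in the exponent. Both obstructions also occur with weights in $\{0,1\}$.

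**Theorem 3.** *For even $n$ there are a simple graph $W\in\mathcal U_n$ and an integer $t$ such that $W\cdot X-t$ has no class-dual on $\mathcal U_n$, and each of its class-duals on $\mathcal C_n$ has order at least $2^{cn^2}$.*

The starting point is Jain's theorem [1, 2] that almost no sublinear function has a class-dual. There the dual must be correct on all graphs with real attributes, and its weight graph lies in the same graph space. The proof uses open sets cut by the decision surface, so it does not apply to a finite domain. Enlarging the weight graph is proposed in [3] as a way to handle harder problems. Theorems 1 and 2 show how much this helps with flipped labels.

Counting embeddings gives lower bounds of the form $2^{\Omega(n)}$ for related objects, such as triangle-free universal graphs [4]. Such counts stop at order $2^{O(n)}$, where the embeddings outnumber the graphs. We instead glue graphs along a small cut, as Göös and Suomela [5] do for locally checkable proofs. Our table is an analogue of the universal proof described there. Injectivity is handled by the set-pair inequality, as in the theory of representative families [6]. Lemmas 4 and 6 are variants of the robust asymmetry of random graphs [7], and Theorem 3 encodes quadratically many bits in maximum cuts, as in streaming lower bounds [8]. The main work is to find a gluing family for a typical weight graph at a prescribed threshold.

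Our results concern exact duals, and they use the convention of [3] that non-edges have attribute zero. Section 2 fixes notation, Section 3 collects the lemmas, and the three proofs follow.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and logarithms are binary. A graph of order $N$ is the orbit of a matrix in $\mathbb R^{N\times N}$ under simultaneous permutations of rows and columns. The product $W\cdot X$ is the largest inner product of two representations, after the smaller graph is padded with zeros. A simple graph has attribute $1$ on every vertex and every edge. We identify it with its edge set when the vertex set is clear.

Let $w$ represent a weight graph $W$ of order $N\ge n$. Its *edge weights* are $\omega_{uv}=w_{uv}+w_{vu}$ for $u\neq v$, and $\omega(E)=\sum_{e\in E}\omega_e$. An *alignment* of $X\in\mathcal U_n$ is an injection $\phi:[n]\to[N]$. Then $W\cdot X$ is the maximum, over all alignments, of the *score*
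$$\sum_{v\in[n]}w_{\phi(v)\phi(v)}+\omega(\phi X).$$
All our lower bounds exceed $n$, so by padding we may assume $N\ge n$.

A sublinear function $g(X)=W'\cdot X+b'$ is a *class-dual of $f$ on $\mathcal D$* if
$$g(X)\ge0\iff f(X)<0\qquad\text{for all }X\in\mathcal D.$$

In a *random weight graph* the $\omega_e$ are independent and uniform on $[-1,1]$. Its diagonal is zero, since at order $n$ a diagonal only shifts the threshold. By Hoeffding's inequality, with probability $1-O(n^{-2})$ we have $T=n^2/8+O(n\log n)$ and $|\sum_e\omega_e|\le n\log n$. Averaging over alignments then gives $W\cdot X\ge-n\log n$ for all $X$, and the edgeless graph has score $0$. This justifies the fraction stated after Theorem 1.

We use two published results.

**Skew set-pair inequality** (Frankl [9]). *Let $|A_i|=a$, $|B_i|=b$ and $A_i\cap B_i=\emptyset$ for $i\in[m]$. If $A_i\cap B_j\ne\emptyset$ whenever $i<j$, then $m\le\binom{a+b}{a}$.*

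**Random subset sums** (Lueker [10, Corollary 2.5], as stated in [11]). *There is a constant $C_0$ with the following property. Let $0<\varepsilon<1$, and draw at least $C_0\log(2/\varepsilon)$ independent numbers uniformly from $[-1,1]$. With probability at least $1-\varepsilon$, every $z\in[-\frac12,\frac12]$ is within $\varepsilon$ of a subset sum.*

## 3 Auxiliary Results

**Lemma 1.** *Let $[n]=L\cup S\cup M$ be a partition with $|S|\le1$. Let $E_1,\dots,E_m$ be edge sets on $L\cup S$, let $E'_1,\dots,E'_m$ be edge sets on $S\cup M$, and put $X_{ij}=E_i\cup E'_j$. If a sublinear function $g$ of order $N$ satisfies $g(X_{ij})\ge0\iff i=j$, then*
$$m\le N^{|S|}\binom n{|L|}.$$

*Proof.* Choose an optimal alignment $\phi_i$ of each $X_{ii}$. At least $m/N^{|S|}$ of them agree on $S$, and we keep only those. Write the score of $\phi_i$ as $\alpha_i+\beta_i$, where $\alpha_i$ is the contribution of the vertices in $L$ and the edges in $E_i$. Renumber so that $\alpha_1\ge\alpha_2\ge\cdots$. The sets $A_i=\phi_i(L)$ and $B_i=\phi_i(M)$ are disjoint.

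Suppose that $i<j$ and $A_i\cap B_j=\emptyset$. The map equal to $\phi_i$ on $L\cup S$ and to $\phi_j$ on $S\cup M$ is then injective. It aligns $X_{ij}$ with score $\alpha_i+\beta_j\ge\alpha_j+\beta_j$. Thus $g(X_{ij})\ge g(X_{jj})\ge0$, a contradiction. By the skew set-pair inequality, at most $\binom{n-|S|}{|L|}$ indices were kept. ∎

**Lemma 2.** *For $n\ge3$ and every sublinear function $f$, there is a sublinear function $g$ of order at most $n2^{\binom n2}$ such that, for $X\in\mathcal U_n$,*
$$g(X)\ge0\iff X\text{ is disconnected or }f(X)<0.$$

*Proof.* The bias is zero, and the weight graph consists of disjoint blocks. For each connected $H$ with $f(H)<0$, take a block of $n$ vertices. Give it vertex weights $-|H|/n$, edge weight $1$ on the edges of $H$, and edge weight $-1$ on the other pairs. Add two blocks of $n-1$ vertices with all weights zero. Pairs between different blocks get edge weight $-n^2$. At least two graphs on $[n]$ are disconnected, so the order is as claimed.

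A disconnected graph can be placed in the two zero blocks with score $0$. Now let $X$ be connected. An alignment that meets two blocks sends an edge between blocks and has negative score. A zero block is too small to hold $X$. An alignment $\phi$ into the block of $H$ has score $-|\phi X\,\triangle\,H|$. Hence $g(X)\ge0$ exactly when $X$ is isomorphic to one of the graphs $H$. ∎

**Lemma 3.** *Let $r$ be large, $d=\binom r2$ and $\delta=2^{-3d/5}$. Let $W_0$ be a random weight graph of order $2r$. For simple graphs $Y,Y'$ on $[r]$, put $F(Y,Y')=W_0\cdot(Y\sqcup Y')$. With probability at least $1-2^{-r}$, there are $Y_1,\dots,Y_m$ with $m\ge2^{r^2/6}$ and*
$$F(Y_i,Y_j)\ge F(Y_j,Y_j)+\delta\qquad\text{for all }i\ne j.$$

*Proof.* Under a fixed alignment, the score of $Y\sqcup Y'$ has the form $u(Y)+v(Y')$, where $u$ and $v$ use disjoint sets of weights. For $Y\ne Y'$, the differences
$$x=u(Y)-u(Y'),\qquad y=v(Y)-v(Y')$$
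are independent, and each has density at most $1/2$. Call $\{Y,Y'\}$ *close* if $|x|,|y|\le2\delta$ for some alignment. The expected number of close pairs is at most $2^{2d-1}(2r)!\cdot4\delta^2$. By Markov's inequality, there are at most $2^{d-1}$ of them, except with probability at most $4(2r)!\,2^{-d/5}\le2^{-r}$.

Delete one graph from each close pair. At least $2^{d-1}$ labelled graphs $Y$ remain. Cover $[-2d,2d]$ by at most $5d/\delta$ intervals of length $\delta$. Classify each remaining $Y$ by an optimal alignment of $Y\sqcup Y$ and an interval containing $F(Y,Y)$. Some class has size at least
$$\frac{2^{2d/5}}{10d\,(2r)!}\ge2^{r^2/6}.$$

Take $Y\ne Y'$ in this class, and form $x,y$ with their common alignment. Then $x+y=F(Y,Y)-F(Y',Y')\ge-\delta$ and $\max(|x|,|y|)>2\delta$. It follows that $\max(x,y)>\delta$. The two parts of $Y\sqcup Y'$ can be interchanged, so
$$F(Y,Y')\ge\max\{u(Y)+v(Y'),\,u(Y')+v(Y)\}=F(Y',Y')+\max(x,y).\qquad∎$$

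In the next two lemmas, $W$ is a random weight graph of order $n$, $R=[2r]$ and $B=[n]\setminus R$. A simple graph $Z$ on $B$ is *rigid* if
$$\omega(Z)-\omega(\phi Z)\ge12rk$$
for every $k$ and every injection $\phi:B\to[n]$ that moves exactly $k$ vertices.

**Lemma 4.** *There is a constant $0<\eta\le1/1024$ such that the following holds with probability $1-O(n^{-3})$, uniformly for $12\log n\le r\le\eta n$. For every real $s\in[513rn,\,T-3rn]$, there is a connected rigid graph $Z$ on $B$ with $|\omega(Z)-s|\le2^{-r^2}$.*

*Proof.* For integers $j$ with $1024r\le j\le n$, let $Z_j$ consist of the pairs $e\subseteq B$ with $\omega_e\ge1-j/n$. We first show that
$$\omega(Z_j)-\omega(\phi Z_j)\ge16rk\tag{1}$$
for all $j$ and all injections $\phi$ that move $k\ge1$ vertices.

Fix $j$ and $\phi$, and put $p=j/(2n)$. Let $\mathcal M$ be the set of pairs $e\subseteq B$ with $\phi(e)\ne e$. A moved vertex lies in at most one pair outside $\mathcal M$. Hence $|\mathcal M|\ge k(|B|-2)/2\ge kn/4$, and $p|\mathcal M|\ge128rk$. The left side of (1) equals
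$$D=\sum_{e\in\mathcal M}\xi_e,\qquad \xi_e=\mathbf 1[\omega_e\ge1-j/n]\,(\omega_e-\omega_{\phi(e)}).$$
We have $|\xi_e|\le2$, $\mathbb E\xi_e\ge p/2$ and $\mathbb E\xi_e^2\le4p/3$. The inequality $\exp(-z)\le1-z+z^2$ for $|z|\le1$ gives
$$\mathbb E\exp(-3\xi_e/16)\le\exp(-3p/64).$$
Each $\xi_e$ shares a weight with at most two others. So $\mathcal M$ splits into three classes, each consisting of independent variables. Hölder's inequality yields $\mathbb E\exp(-D/16)\le\exp(-p|\mathcal M|/64)\le\exp(-2rk)$. Therefore
$$\Pr(D\le16rk)\le\exp(-rk)\le n^{-12k}.$$
At most $n^{2k}$ injections move $k$ vertices. Summing over $j$ and $k$ proves (1), with failure probability $O(n^{-9})$.

We need three further properties.

- Every graph $Z_{j+1}\setminus Z_j$ has maximum degree at most $r$. This fails with probability at most $n^2\binom nr(2n)^{-r}\le n^{-10}$.
- The graph $Z_{1024r}$ has at most $512rn$ edges. Its expected size is at most $256rn$, so by Chernoff's bound this fails with probability $\exp(-\Omega(n))$.
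- Independently of $W$, fix a Hamiltonian path $P$ on $B$ and a disjoint set $Q$ of at least $rn/8$ pairs in $B$, with $P\cup Q$ of maximum degree at most $r$. The $\lfloor r/2\rfloor$-th power of a cycle provides these. Then every $z\in[-\frac12,\frac12]$ is within $2^{-r^2}$ of the weight of a subset of $Q$. If $\eta\le1/(16C_0)$, Lueker's theorem bounds the failure probability by $2^{-r^2}$.

Now pass from $Z_{1024r}$ to $Z_n$ by adding edges one at a time, in order of decreasing weight. For each graph $Z'$ on the way, put $Z''=(Z'\setminus Q)\cup P$. The weight $\omega(Z'')$ starts at no more than $513rn$ and changes by at most $1$ per step. It ends at no less than $T-3rn$, because $T=\sum_e\max(\omega_e,0)$, at most $2rn$ pairs meet $R$, and $|P\cup Q|\le rn$. So some $Z''$ has weight within $1/2$ of $s$. Adding a suitable subset of $Q$ gives a connected graph $Z$ with $|\omega(Z)-s|\le2^{-r^2}$.

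For some $j$, the graph $Z\triangle Z_j$ has maximum degree at most $2r$. At most $2rk$ of its edges contain a moved vertex, and each changes the left side of (1) by at most $2$. Hence $Z$ is rigid. ∎

Fix $h\in B$. Let $H$ be either the empty edge set or the star joining $h$ to all of $R$. Let $X(Y,Y',Z)$ be the union of $Y$ on $[r]$, a copy of $Y'$ on $R\setminus[r]$, the graph $Z$ on $B$, and $H$. Define $F$ as in Lemma 3, with $W_0$ the restriction of $W$ to $R$.

**Lemma 5.** *If $Z$ is rigid, then $W\cdot X(Y,Y',Z)=F(Y,Y')+\omega(Z)+\omega(H)$.*

*Proof.* The right side is the best score among alignments that fix $B$ pointwise. Suppose that an alignment $\gamma$ moves $k\ge1$ vertices of $B$. Since $\gamma$ is a permutation, it sends at most $k$ vertices of $R$ into $B$. So there is an alignment $\gamma'$ that fixes $B$ pointwise and differs from $\gamma$ at no more than $2k$ vertices.

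Replacing $\gamma$ by $\gamma'$ gains at least $12rk$ on $Z$. The other edges form a graph of maximum degree at most $2r$, so they lose at most $2\cdot2r\cdot2k=8rk$. Thus $\gamma$ is not optimal. ∎

The last two lemmas are needed only for Theorem 3.

**Lemma 6.** *For large $q$ there is a simple graph $G_0$ on $[q]$ with these properties.*

1. *Any two vertices have at least $q/5$ common neighbours.*
2. *If $\phi:[q]\to[q]$ takes each value at most twice and moves $k$ vertices, then at least $kq/160$ edges $e\in G_0$ satisfy $\phi(e)\notin G_0$. This includes edges collapsed to a point.*

*Proof.* Choose $G_0$ uniformly at random. Property 1 holds with probability $1-o(1)$ by Chernoff's bound.

Fix $\phi$ with $k\ge1$. At least $k(q-2)/2$ pairs have $\phi(e)\ne e$. For each of them, the event $\{e\in G_0,\ \phi(e)\notin G_0\}$ has probability at least $1/4$. A pair has at most four preimages, so each event shares a pair with at most eight others. We can therefore select at least $kq/20$ independent events. The probability that fewer than $kq/160$ of them occur is at most $\exp(-kq/640)$. At most $q^{2k}$ maps move $k$ vertices, and a union bound finishes the proof. ∎

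For a sign vector $\sigma$ on the vertices, let $\operatorname{cut}_\sigma(Y)$ count the edges of $Y$ whose ends have different signs. Call $\sigma$ *balanced* if its entries sum to zero.

**Lemma 7.** *Let $a\ge4$ be even, and let $Y\ne Y'$ be graphs on $[a]$ with the same degree at each vertex. Then $\operatorname{cut}_\sigma(Y)>\operatorname{cut}_\sigma(Y')$ for some balanced $\sigma$.*

*Proof.* Put $D=\mathbf 1_Y-\mathbf 1_{Y'}$ and $\sigma_{uv}=\sigma_u\sigma_v$. Since $\sum_eD_e=0$,
$$\psi(\sigma):=\sum_eD_e\sigma_e=-2\bigl(\operatorname{cut}_\sigma(Y)-\operatorname{cut}_\sigma(Y')\bigr).$$
For a uniformly random balanced $\sigma$, we have $\mathbb E\psi=0$.

Choose $e$ with $D_e\ne0$. By the degree condition, $D$ sums to $-2D_e$ over the pairs sharing one vertex with $e$, and to $D_e$ over the pairs disjoint from $e$. Hence
$$\mathbb E[\psi\sigma_e]=D_e\bigl(1-2\,\mathbb E[\sigma_1\sigma_2]+\mathbb E[\sigma_1\sigma_2\sigma_3\sigma_4]\bigr).$$
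This is non-zero, because $\mathbb E[\sigma_1\sigma_2]=-1/(a-1)$ and the last expectation is at least $-1$. So $\psi$ is not identically zero, and it takes a negative value. ∎

## Proof of Theorem 1

With probability $1-O(n^{-2})$, the conclusions of Lemmas 3 and 4 hold for all integers $r\in[12\log n,\eta n]$ at once. Assume this. Put $C=13/\eta$, let $\Delta\ge Cn\log n$, and set $r=\lfloor\eta\Delta/n\rfloor$. Since $\Delta\le n^2$, this $r$ is in the stated range. Moreover, $\Delta\ge1024rn$.

Take $Y_1,\dots,Y_m$ and $\delta$ from Lemma 3. For either choice of $H$, put
$$s_j=t-F(Y_j,Y_j)-\omega(H)-\delta/2.$$
Then $|s_j-t|\le r^2+2r+1\le rn$. So Lemma 4 gives connected rigid graphs $Z_j$ with $|\omega(Z_j)-s_j|\le2^{-r^2}<\delta/2$. Let $X_{ij}=X(Y_i,Y_j,Z_j)$. By Lemmas 3 and 5,
$$-\delta<f(X_{jj})<0,\qquad f(X_{ij})\ge f(X_{jj})+\delta>0\quad(i\ne j).\tag{2}$$

Take $H=\emptyset$. By (2), a class-dual of any order satisfies the hypothesis of Lemma 1 with $L=[r]$ and $S=\emptyset$. This gives
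$$2^{r^2/6}\le m\le\binom nr\le n^r\le2^{r^2/12},$$
which is impossible. Part 1 follows.

For part 2, consider a cut of $[n]$ whose smaller side has $k\ge1$ vertices. It contains $k(n-k)\ge\max(n-1,kn/2)$ pairs, and $\mathbb E\max(\omega_e,0)=1/4$. By Hoeffding's inequality, its positive weights sum to at most $n/5$ with probability $\exp(-\Omega(kn))$. There are at most $n^k$ such cuts. So with probability $1-\exp(-\Omega(n))$, the positive weights in every cut sum to more than $n/5$.

Under any alignment, a disconnected graph $X$ avoids some cut. Hence $W\cdot X<T-n/5\le t$, and $f(X)<0$. The function $g$ of Lemma 2 is then a class-dual on $\mathcal U_n$. ∎

## Proof of Theorem 2

The upper bound is Lemma 2. For the lower bound, repeat the construction leading to (2), with $H$ the star centred at $h$. All graphs $X_{ij}$ are now connected. A class-dual on $\mathcal C_n$ of order $N$ satisfies the hypothesis of Lemma 1 with $L=[r]$ and $S=\{h\}$. Since $r\ge\eta\Delta/(2n)$,
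$$N\ge m/n^r\ge2^{r^2/12}\ge2^{\eta^2(\Delta/n)^2/48}.\qquad∎$$

## Proof of Theorem 3

Let $q=n/2$ and $a=2\lfloor q/2000\rfloor$. Take $G_0$ from Lemma 6, let $K$ be the complete graph on $[a]$, and put $G=G_0\setminus K$. The simple graph $W$ has vertex set $[q]\times\{\pm1\}$. Two vertices $(u,\sigma)$ and $(v,\tau)$ are adjacent if $uv\in G$, or if $uv\in K$ and $\sigma\ne\tau$. For $Y,Y'\subseteq K$, let
$$X(Y,Y')=(G\cup Y)\sqcup(G\cup Y').$$
An edge is *matched* by an alignment if it is sent to an edge of $W$. The score is $n$ plus twice the number of matched edges.

The first coordinates of an alignment define maps $\phi_1,\phi_2:[q]\to[q]$, one for each copy of $G$. Each takes every value at most twice. Call the alignment *straight* if both maps are the identity. A straight alignment uses signs $\sigma$ on the first copy and $-\sigma$ on the second. The number of edges it matches is
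$$2|G|+\operatorname{cut}_\sigma(Y)+\operatorname{cut}_\sigma(Y').\tag{3}$$

We show that every optimal alignment is straight. Suppose that $\phi_i$ moves $k_i$ vertices and that $k=k_1+k_2\ge1$. Lemma 6 gives at least $k_iq/160$ edges of $G_0$ that $\phi_i$ sends outside $G_0$. Each contains a moved vertex. So at most $ak_i$ of them lie in $K$, and at most $2ak_i$ are sent into $K$. The rest are unmatched edges of $G$. In total, at least $k(q/160-3a)$ edges of the two copies of $G$ are unmatched.

Choose a straight alignment that keeps the signs at every vertex fixed by both $\phi_1$ and $\phi_2$. It matches both copies of $G$ completely and loses at most $2ak$ edges of $Y$ and $Y'$. Since $q/160>5a$, it is strictly better.

By the pigeonhole principle, there are $m\ge2^{\binom a2}/a^a$ distinct graphs $Y_1,\dots,Y_m\subseteq K$ with the same degree at each vertex. Put $X_{ij}=X(Y_i,K\setminus Y_j)$. For this graph, (3) becomes
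$$2|G|+\operatorname{cut}_\sigma(K)+\operatorname{cut}_\sigma(Y_i)-\operatorname{cut}_\sigma(Y_j).$$
For $i=j$ the maximum is $2|G|+a^2/4$. For $i\ne j$ it is larger by at least $1$, by Lemma 7. With $t=n+4|G|+a^2/2+1$ and $f(X)=W\cdot X-t$, we obtain
$$f(X_{jj})=-1,\qquad f(X_{ij})\ge1\quad(i\ne j).$$
If $f$ had a class-dual on $\mathcal U_n$, then Lemma 1, with $L$ the first copy and $S=\emptyset$, would give $m\le2^n$. This is false for large $n$.

Finally, fix an edge $uv\in G$. Form $X^*_{ij}$ from $X_{ij}$ by deleting $uv$ in the first copy and joining $u$ in the first copy to $v$ in the second. Any two vertices have at least $q/5-a>0$ common neighbours in $G$. Hence $G$ and $G-uv$ are connected, and so is $X^*_{ij}$.

Every straight alignment matches as many edges as before. Every other alignment was strictly suboptimal and gains at most one edge. Therefore $f(X^*_{ij})=f(X_{ij})$. Apply Lemma 1 with $L$ the first copy and $S$ consisting of $v$ in the second copy. Every class-dual on $\mathcal C_n$ has order at least $m/2^n=2^{\Omega(n^2)}$. ∎
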